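# An exact condition for universal consistency of stable spline identification under rational Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** The hypothesis space of the stable spline estimator is dense in the continuous functions on compact sets. We determine when the estimate itself converges to every BIBO-stable continuous-time system. The data are noisy steady-state output samples, the input is a known stationary Gaussian process with a positive rational spectrum, and the decay parameter of the kernel is fixed. Convergence in $L^1(0,\infty)$ for all stable systems holds if and only if the zeros of the input filter, apart from those cancelled by the bias space, satisfy an explicit threshold condition. For kernels of order at least two, analogous thresholds govern all $L^p$ norms, including the uniform norm on the half-line for continuous responses vanishing at infinity. When the condition fails, the estimate diverges along a subsequence for a generic system. The proof gives the exact order of the Lebesgue constant of the estimator.

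**Index Terms—** linear system identification; stable spline kernel; universal consistency; BIBO stability; Lebesgue constant; Gaussian processes

## I. INTRODUCTION

We study the recovery of the impulse response $f$ of a continuous-time BIBO-stable system from $n$ noisy output samples, using the stable spline estimator of De Nicolao and Pillonetto [1], [2]. This estimator is the posterior mean under a Gaussian prior whose realizations are almost surely stable. The analysis of its reproducing kernel Hilbert space (RKHS) in [1] ends with a density theorem [1, Proposition 9]: every continuous function on a compact subset of $[0,\infty)$ is a uniform limit of elements of the RKHS. Density shows that good approximants exist, but not that the estimator selects them. Nor does it control the $L^1(0,\infty)$ norm of the error, which is the BIBO gain of the unmodeled dynamics.

Later work has followed two lines. The first is structural. It has produced spectral expansions of all stable discrete-time kernels [3], exact conditions for almost sure stability of Gaussian [4] and non-Gaussian [5] priors, and explicit RKHS norms [6]. The second is statistical. Consistency with dependent data is proved in [7] for systems represented in the RKHS. Optimal $\ell_2$ rates are obtained in [8] for exponentially stable discrete-time systems with white input. To our knowledge, convergence in the BIBO norm for an arbitrary stable continuous-time system has been neither proved nor disproved.

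This paper settles the question for rational Gaussian inputs. Let the kernel have order $m$ and fixed decay parameter $\beta$; the kernel of [1] has $m=2$. Let the system be in steady state, with input given by Gaussian white noise passed through a stable minimum-phase rational filter $G$ of relative degree $q\ge1$. Put

$$\eta_p=\frac{(2m-1)(q-1/p)}{2(m+q)}\,\beta. \tag{1}$$

We prove that the estimate converges in probability in $L^p(0,\infty)$ for every $f\in L^1\cap L^p$ **if and only if all zeros of $G$ lie in $\operatorname{Re}s\le-\eta_p$, and those on the boundary line are simple**. If unpenalized exponentials are included, as in [1], each cancels one zero located at its own pole. The result covers $1\le p\le\infty$ for $m\ge2$, and $p\le2$ for $m=1$. For $p=\infty$, $f$ is continuous and vanishes at infinity. The regularization parameter may be any deterministic sequence that is $o(n)$ and bounded away from zero, in particular a constant.

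Under the condition for $p=\infty$, the density theorem is thus strengthened in two ways: the approximants are the estimates themselves, and convergence is uniform on the entire half-line. Under the condition for $p=1$, the BIBO error vanishes with no assumption on the smoothness or decay rate of $f$. If a zero is close enough to the imaginary axis, the estimate can diverge even for a first-order system.

Several ideas come from earlier work. Treating a spline smoother as a differential equation with a local bandwidth goes back to the equivalent kernels of [9], [10]. Boundary effects in spline deconvolution were studied in [11]. Our half-line estimate is a one-dimensional instance of the complementing condition of [12], and the comparison with a noiseless estimator follows [13], [14]. The closest $\ell_1$ result for noiseless approximation is Baxter's inequality for discrete finite sections [15], in which no such threshold occurs. The new step is a two-sided estimate of a boundary layer at $t=0$, driven through the zeros of $G$ by the distant tail of $f$.

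Section II sets up the problem. Section III introduces the noiseless estimator, and Section IV finds the order of its Lebesgue constant. Section V proves the main result, Proposition 8, together with error bounds and extensions. Examples and conclusions follow.

## II. PRELIMINARIES

Let $X=[0,\infty)$ and $D=d/dt$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $X$. A stable proper transfer function is identified with its causal convolution operator. Define

$$\mathcal S_p=L^1\cap L^p\quad(p<\infty),\qquad \mathcal S_\infty=L^1\cap C_0(X),$$

with norm $\|f\|_{\mathcal S_p}=\|f\|_1+\|f\|_p$. Thus $\mathcal S_1$ is the set of all BIBO-stable impulse responses. The space $C_c^\infty(X)$, with no condition imposed at $t=0$, is dense in each $\mathcal S_p$.

For a fixed sampling period $\Delta>0$, the measurements are

$$y_i=L_i[f]+v_i,\qquad L_i[h]=\int_0^\infty h(s)u(i\Delta-s)\,ds,\qquad i=1,\dots,n. \tag{2}$$

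The following assumptions hold throughout.

- The $v_i$ are independent $N(0,\sigma^2)$ variables, independent of $u$, with $\sigma>0$.
- The input is known on $(-\infty,n\Delta]$. It is the stationary output of a filter $G$ driven by unit Gaussian white noise.
- $G$ is real rational with relative degree $q\ge1$, and all its poles and zeros lie in $\operatorname{Re}s<0$. After rescaling, $s^qG(s)\to1$ at infinity.

By spectral factorization, this covers every zero-mean stationary Gaussian input with an everywhere positive rational spectral density.

The stable spline kernel of order $m\ge1$ is

$$K(s,t)=\frac1{((m-1)!)^2}\int_0^1(e^{-\beta s}-r)_+^{m-1}(e^{-\beta t}-r)_+^{m-1}\,dr .$$

For $m=1$ it is the TC kernel [16]. Let $\mathcal H_K$ be its RKHS, and let $\mathcal B=\operatorname{span}\{e^{-j\beta t}:1\le j<m\}$ be the bias space. Set

$$P(s)=s(s+\beta)\cdots(s+(m-1)\beta),\qquad \kappa=(m-\tfrac12)\beta .$$

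We treat two hypothesis spaces together:

- $\mathcal H=\mathcal H_K\oplus\mathcal B$, as in [1], in which case we put $P_0=P$;
- $\mathcal H=\mathcal H_K$, in which case we put $P_0=1$.

With $\Pi$ the projection onto $\mathcal H_K$ along $\mathcal B$, the estimator is

$$\hat f_n=\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n(y_i-L_i[h])^2+\gamma\|\Pi h\|_{\mathcal H_K}^2. \tag{3}$$

The space $\mathcal H_K\oplus\mathcal B$ consists of the functions $h(t)=F(e^{-\beta t})$ with $F\in W^{m,2}(0,1)$ and $F(0)=0$, and the penalty equals $\int_0^1(F^{(m)})^2$ [6], [17]. Changing variables gives

$$\|\Pi h\|_{\mathcal H_K}^2=\beta^{1-2m}|h|_K^2,\qquad |h|_K=\|e^{\kappa t}P(D)h\|_2. \tag{4}$$

So $\mathcal H_K\oplus\mathcal B$ is the set of $h\in W^{m,2}_{\rm loc}(X)$ with $h(\infty)=0$ and $|h|_K<\infty$. In both cases $C_c^\infty(X)\subset\mathcal H\subset\mathcal S_p$.

Split the whitening filter as

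$$1/G(s)=d(s)+\int_0^\infty\psi(t)e^{-st}\,dt, \tag{5}$$

where $d$ is a monic polynomial of degree $q$ and $\psi$ is a decaying exponential polynomial. Derivatives of $\psi$ are taken classically on $X$.

*Definition 1:* Let $\eta$ be the smallest distance from a pole of $P_0/G$ to the imaginary axis, with $\eta=\infty$ if there is no pole. Let $k$ be the largest multiplicity of a pole at that distance. **Condition $(\mathrm C_p)$** means that

$$\eta>\eta_p,\qquad\text{or}\qquad \eta=\eta_p\ \text{ and }\ k=1 .$$

The Laplace transform of $P_0(D)\psi$ is the strictly proper part of $P_0/G$. Hence $P_0(D)\psi$ and all its derivatives are $O(\theta)$, where $\theta(t)=(1+t)^{k-1}e^{-\eta t}$. They vanish if $\eta=\infty$.

Put $N=m+q$, $\pi_p=\max(0,\frac12-\frac1p)$, and

$$\varepsilon=\frac{\gamma\beta^{1-2m}}n,\qquad T=\frac{\ln(1/\varepsilon)}{2\kappa},\qquad \ell(t)=e^{\kappa(t-T)/N},\qquad \ell_0=\ell(0). \tag{6}$$

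Then $\ell^{2N}=\varepsilon e^{2\kappa t}$, $\ell_0^N=\sqrt\varepsilon$, $\ell_0^{1/p-q}=e^{\eta_pT}$, and $\eta_p<\kappa$. One can think of $T$ as the horizon of the estimator and of $\ell(t)$ as its resolution at lag $t$.

We always take $\varepsilon$ sufficiently small. Positive constants $C,c$, and those implicit in $\asymp$, depend only on $m,G,p,\Delta,\beta$ unless stated otherwise. In Propositions 2 and 5 they are uniform for $\beta$ in compact subsets of $(0,\infty)$.

We shall use the following inequality. If $Q$ is a monic polynomial of degree $r$ and $I$ is an interval with $|I|\le2$, then

$$\sum_{j<r}\Big(|I|^j\|x^{(j)}\|_{L^p(I)}+|I|^{j+1/p}\sup_I|x^{(j)}|\Big)\le C\Big(\|x\|_{L^p(I)}+|I|^r\|Q(D)x\|_{L^p(I)}\Big). \tag{7}$$

Here $C$ depends only on $r$, $p$ and a bound on the coefficients of $Q$. To see this, rescale $I$ to unit length and use the standard bound $\|x^{(j)}\|\le\delta\|x^{(r)}\|+C_\delta\|x\|$ to absorb the lower-order terms of $Q$.

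## III. THE NOISELESS ESTIMATOR

Equip $\mathcal H$ with the Hilbert norm

$$\|h\|_\varepsilon^2=\|Gh\|_2^2+\varepsilon|h|_K^2=\|Gh\|_2^2+\|\ell^NP(D)h\|_2^2 .$$

Let $J$ be the filter $(1+s)^{-q}$. By Plancherel's theorem, $\|Gh\|_2\asymp\|Jh\|_2$ for $h\in L^1$.

*Proposition 2:* Let $h\in\mathcal H$ satisfy $\|h\|_\varepsilon\le1$, and put $\nu=\min(\beta,1)/4$. Then

$$\begin{aligned}
&\|\ell^qh\|_{L^2(0,T)}\le C,\\
&|h(t)|\le C\ell(t)^{-q-1/2}&&(t\le T),\\
&|h(t)|+|Jh(t)|\le Ce^{-2\nu(t-T)}&&(t\ge T).
\end{aligned} \tag{8}$$

Consequently, for every $h\in\mathcal H$,

$$\|h\|_p\le C\ell_0^{-q-\pi_p}\|h\|_\varepsilon. \tag{9}$$

*Proof:* Let $x=Jh$ and $Q(s)=P(s)(1+s)^q$. Then $\|x\|_2+\|\ell^NQ(D)x\|_2\le C$. Partition $[0,T]$ into intervals $I$ on which $\ell\asymp|I|$, and apply (7) in $L^2$ on each. For $j<N$ this gives

$$\|\ell^jx^{(j)}\|_{L^2(0,T)}+\sup_{[0,T]}\ell^{j+1/2}|x^{(j)}|\le C .$$

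Since $h=(1+D)^qx$ and $\ell\le1$ on $[0,T]$, the first two bounds follow. Also $|h^{(j)}(T)|\le C$ for $j<m$.

On $[T,\infty)$, the function $h'$ solves $\prod_{j=1}^{m-1}(D+j\beta)h'=P(D)h$. Its initial data are bounded and $\|e^{\kappa(t-T)}P(D)h\|_2\le1$. Since $\kappa\ge\beta/2$ and the characteristic roots are at most $-\beta$, we obtain $\|e^{\beta(t-T)/2}h'\|_{L^2(T,\infty)}\le C$. Integrating from infinity gives $|h(t)|\le Ce^{-\beta(t-T)/2}$. The bound on $x$ then follows from $(1+D)^qx=h$ and its bounded data at $T$.

Inequality (9) follows from (8) for $p=1,2,\infty$, using Cauchy–Schwarz for $p=1$. Interpolation gives the other exponents. ∎

For $f\in L^1$, define

$$Af=A_\varepsilon f=\arg\min_{h\in\mathcal H}\ \|G(f-h)\|_2^2+\varepsilon|h|_K^2,$$

and let $E(f)^2$ be the minimum value. The operator $A$ is linear and is characterized by

$$\langle Af,\varphi\rangle_\varepsilon=\langle Gf,G\varphi\rangle\qquad(\varphi\in\mathcal H). \tag{10}$$

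The residual $(G(f-Af),-\ell^NP(D)Af)$ is the projection of $(Gf,0)$ onto the orthogonal complement of $\{(Gh,\ell^NP(D)h):h\in\mathcal H\}$ in $L^2\times L^2$. Therefore

$$\mathcal E(F,f)=\langle GF,G(f-Af)\rangle$$

is a symmetric positive semidefinite form, and $\mathcal E(f,f)=E(f)^2$. Minimality and (10) give, for $f\in L^1$ and $h\in\mathcal H$,

$$\|Af\|_\varepsilon+E(f)\le C\|f\|_1,\qquad E(h)\le\sqrt\varepsilon\,|h|_K,\qquad\|h-Ah\|_\varepsilon\le\sqrt\varepsilon\,|h|_K. \tag{11}$$

In particular, by (9),

$$\|h-Ah\|_p\le C\ell_0^{m-\pi_p}|h|_K. \tag{12}$$

The next result separates an exponential polynomial into an element of $\mathcal H$ and a small tail.

*Proposition 3:* Let $\Theta(t)=(1+t)^re^{-\alpha t}$, with $r\ge0$ and $0<\alpha<\kappa$. Let $F$ be a decaying exponential polynomial with $|P_0(D)F^{(j)}|\le\Theta$ for $0\le j\le m$. For every $\tau\ge1$ we can write $F=h_\tau+f_\tau$, with $h_\tau\in\mathcal H$, $f_\tau\in\mathcal S_p$, and

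$$|h_\tau|_K\le Ce^{\kappa\tau}\Theta(\tau),\qquad\|f_\tau\|_{\mathcal S_p}\le C\Theta(\tau). \tag{13}$$

Consequently,

$$E(F)\le C\Theta(T). \tag{14}$$

The constants also depend on $r$ and $\alpha$, and are locally uniform in $(\alpha,\beta)$.

*Proof:* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Note that $\Theta(\tau+t)\le\Theta(\tau)\Theta(t)$ for $t\ge0$.

If $P_0=1$, take $f_\tau=\chi(\cdot-\tau)F$.

If $P_0=P$, let $\zeta$ be the causal solution of

$$\prod_{j=1}^{m-1}(D+j\beta)\zeta=1_{(\tau,\infty)}P(D)F .$$

It vanishes before $\tau$, and $|\zeta(\tau+t)|\le C\Theta(\tau)e^{-\min(\alpha,\beta)t/2}$. Take $f_\tau(t)=-\chi(t-\tau)\int_t^\infty\zeta$. The integral is constant for $t\le\tau$, and $P(D)f_\tau=P(D)F$ for $t>\tau$.

In both cases $f_\tau$ satisfies (13). The function $h_\tau=F-f_\tau$ tends to zero, is compactly supported if $P_0=1$, and satisfies $|P(D)h_\tau|\le C\Theta\,1_{[0,\tau]}$. Hence $h_\tau\in\mathcal H$, and its bound follows from $\alpha<\kappa$. Taking $\tau=T$ and using (11) gives (14). ∎

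## IV. BOUNDARY LAYER AND LEBESGUE CONSTANT

### A. A model problem

Let $\mathcal J=\{m,\dots,2m-1\}\cup\{2m+q,\dots,2N-1\}$.

*Proposition 4:* For $\Xi\ge1$ and $v\in W^{2N,p}(0,\Xi)$, with norms taken on $(0,\Xi)$ unless indicated,

$$\sum_{j<2N}\big(\|v^{(j)}\|_p+|v^{(j)}(0)|\big)\le C\Big(\|v+(-1)^Nv^{(2N)}\|_p+\sum_{j\in\mathcal J}|v^{(j)}(0)|+\|v\|_{L^p(\Xi-1,\Xi)}\Big). \tag{15}$$

The constant is independent of $\Xi$.

*Proof:* First let $v$ be a decaying solution of $v+(-1)^Nv^{(2N)}=0$ on $X$ with $v^{(j)}(0)=0$ for all $j\in\mathcal J$. Multiply the equation by $(-1)^mv^{(2m)}$. Integrate the first term by parts $m$ times and the second $q$ times. Every boundary term contains a derivative indexed by $\mathcal J$, so

$$\|v^{(m)}\|_2^2+\|v^{(2m+q)}\|_2^2=0 .$$

Hence $v=0$.

For general $v$, let $R$ be the bracket in (15), and write the equation as a forced first-order system for $V=(v,\dots,v^{(2N-1)})$. Its matrix has no imaginary eigenvalue, because the symbol is $1+\omega^{2N}$. Split $V=V_s+V_u$ into stable and unstable components.

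By (7), $|V(\Xi)|\le CR$. Integrating backward gives $\|V_u\|_p+|V_u(0)|\le CR$. By the first paragraph, the coordinates indexed by $\mathcal J$ determine a vector of the stable subspace, so $|V_s(0)|\le CR$. Integrating forward gives $\|V_s\|_p\le CR$. ∎

### B. Size of the boundary layer

The next proposition shows that $q$ scalars account for any large growth of $Af$.

*Proposition 5:* For $f\in\mathcal S_p$, put $Y_j=\mathcal E(\psi^{(j)},f)$. Then

$$\|Af\|_p\le C\Big(\|f\|_{\mathcal S_p}+e^{\eta_pT}\sum_{j<q}|Y_j|\Big), \tag{16}$$

$$e^{\eta_pT}|Y_0|\le C\Big(\|f\|_{\mathcal S_p}+\|Af\|_{L^p(0,\ell_0)}\Big). \tag{17}$$

*Proof:* *Step 1: differential equations.* Put

$$g=Af,\qquad z=G(f-g),\qquad\rho=G^*z,\qquad w=\ell^{2N}P(D)g,$$

where $G^*$ is the anticausal adjoint of $G$. By (10), $\langle\rho,\varphi\rangle=\langle w,P(D)\varphi\rangle$ for all $\varphi\in C_c^\infty(X)$. Thus

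$$P(-D)w=\rho,\qquad w^{(i)}(0)=0\ \ (i<m),\qquad z^{(j)}(0)=0\ \ (j<q). \tag{18}$$

The last conditions hold because $G$ has relative degree $q$. We obtain successively $z\in W^{q,p}$, $\rho\in W^{2q,p}$ and $g\in W^{2N,p}_{\rm loc}$. By (11),

$$\|\rho\|_\infty\le C\|z\|_2\le C\|f\|_1 .$$

Write $(F\star\rho)(t)=\int_0^\infty F(s)\rho(t+s)\,ds$. Inverting $G$ and $G^*$ by means of (5) yields

$$f-g=d(D)z+\psi*z,\qquad z=d(-D)\rho+\psi\star\rho. \tag{19}$$

*Step 2: scaling.* Let $g_j=\ell^jg^{(j)}$ and $\Sigma=\sum_{j<2N}|g_j|$. On $[0,T]$ we have $\ell\le1$, and Leibniz's rule gives

$$\begin{aligned}
w^{(i)}&=\ell^{2N-m-i}\big(g_{m+i}+O(\ell\Sigma)\big)&&(i<m),\\
\rho^{(i)}&=(-1)^m\ell^{2q-i}\big(g_{2m+i}+O(\ell\Sigma)\big)&&(i\le2q).
\end{aligned}$$

Since $D(F\star\rho)=-F(0)\rho-F'\star\rho$, the second identity in (19) gives, for $0\le j\le q$,

$$z^{(j)}=(-1)^N\ell^{q-j}\big(g_{2m+q+j}+O(\ell\Sigma)\big)+(-1)^j\psi^{(j)}\star\rho. \tag{20}$$

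Moreover, $(\psi^{(j)}\star\rho)(0)=\langle G\psi^{(j)},z\rangle=Y_j$. The boundary conditions in (18) therefore become

$$\begin{aligned}
g_{m+i}(0)&=O(\ell_0\Sigma(0))&&(i<m),\\
g_{2m+q+j}(0)&=\pm\ell_0^{j-q}Y_j+O(\ell_0\Sigma(0))&&(j<q).
\end{aligned} \tag{21}$$

Let $I=[0,T']$ with $T'\le T$. Split $\rho$ at $T'$ and use the exponential decay of $\psi^{(j)}$. This gives

$$\|\psi^{(j)}\star\rho\|_{L^p(I)}\le C\big(\|\rho\|_{L^p(I)}+\|\rho\|_\infty\big)\le C\big(\|\ell\Sigma\|_{L^p(I)}+\|f\|_1\big).$$

By causality, $\|\psi*z\|_{L^p(I)}\le C\|z\|_{L^p(I)}$. Inserting (20) into the first identity of (19), we conclude that

$$\|g+(-1)^Ng_{2N}\|_{L^p(I)}\le C\big(\|f\|_{\mathcal S_p}+\|\ell\Sigma\|_{L^p(I)}\big), \tag{22}$$

with $C$ independent of $T'$.

*Step 3: upper bound.* Choose $T'$ with $\ell(T')=\delta$, where $\delta>0$ is small and will be fixed below. For small $\varepsilon$ we have $T'\ge1$. Introduce

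$$\xi=\int_0^t\frac{ds}{\ell(s)},\qquad v(\xi)=\ell(t)^{1/p}g(t).$$

Since $\partial_\xi=\ell D$, induction gives $\partial_\xi^jv=\ell^{1/p}(g_j+O(\ell\Sigma))$ for $j\le2N$. Multiplication by $\ell^{1/p}$ is an isometry from $L^p(dt)$ to $L^p(d\xi)$.

Put $U=\|\Sigma\|_{L^p(I)}+\ell_0^{1/p}\Sigma(0)$, which is finite. Proposition 4, together with (21) and (22), yields

$$U\le C\Big(\|f\|_{\mathcal S_p}+\delta U+\ell_0^{1/p-q}\sum_{j<q}|Y_j|+\|g\|_{L^p(T'-1,T')}\Big).$$

Here $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta\le1/2$. By (8) and (11), $\|g\|_{L^p(T'-1,\infty)}\le C_\delta\|f\|_1$. This proves (16).

*Step 4: lower bound.* Now take $I=[0,\ell_0]$, on which $\ell\asymp\ell_0$, and define $U$ as above. By (7) with $Q(s)=s^{2N}$, followed by (22),

$$U\le C\big(\|g\|_{L^p(I)}+\|g_{2N}\|_{L^p(I)}\big)\le C\big(\|g\|_{L^p(I)}+\|f\|_{\mathcal S_p}+\ell_0U\big).$$

The last term can be absorbed. Finally, (21) with $j=0$ gives $\ell_0^{1/p-q}|Y_0|\le CU$, which proves (17). ∎

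### C. Exact order of the Lebesgue constant

Let $\Lambda_p$ be the norm of $A_\varepsilon:\mathcal S_p\to L^p(X)$. Let $\Lambda_p^0$ be its norm as a map into $L^p(0,1)$.

*Proposition 6:* For all $m\ge1$ and $1\le p\le\infty$, as $\varepsilon\to0$,

$$\Lambda_p\asymp\Lambda_p^0\asymp1+T^{k-1}e^{(\eta_p-\eta)T}, \tag{23}$$

where the second term is absent if $\eta=\infty$. If $2\eta<\eta_p$, then also

$$\|A_\varepsilon\psi\|_p\asymp T^{2k-2}e^{(\eta_p-2\eta)T}. \tag{24}$$

*Proof:* We have $|Y_j|\le E(\psi^{(j)})E(f)\le CE(\psi^{(j)})\|f\|_1$. Apply (14) to suitable multiples of $\psi^{(j)}$. If $\eta\le\eta_p$, use $\Theta=\theta$. Otherwise use $\Theta=e^{-\alpha t}$ with $\eta_p<\alpha<\min(\eta,\kappa)$. The upper bound in (23) now follows from (16).

By (12), applied to a fixed nonzero $h\in C_c^\infty(0,1)$, we have $\Lambda_p^0\ge c$. It remains to treat $\eta\le\eta_p$. We first show that

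$$E(\psi)\asymp\theta(T). \tag{25}$$

The upper bound is (14). For the lower bound, let $g=A\psi$. Then

$$\|P_0(D)g\|_{L^2(T,T+1)}\le C\sqrt\varepsilon\,|g|_K\le CE(\psi).$$

This is immediate when $P_0=P$. When $P_0=1$, it follows from the reproducing property, which gives $|g(t)|\le Ce^{-\kappa t}|g|_K$.

Also $\|J(\psi-g)\|_2\le CE(\psi)$. Writing $\psi=g+(1+D)^qJ(\psi-g)$ and integrating by parts, we obtain

$$|\langle P_0(D)\psi,\varphi\rangle|\le CE(\psi)\|\varphi\|_{W^{N,2}}\qquad\big(\varphi\in C_c^\infty(T,T+1)\big).$$

The translates $t\mapsto(P_0(D)\psi)(T+t)$ lie in a fixed finite-dimensional space of exponential polynomials. On this space, the dual norm just estimated is equivalent to the largest coefficient in the basis $t^je^{-\mu t}$. Let $-\mu$ be a pole of $P_0/G$ of multiplicity $k$ with $\operatorname{Re}\mu=\eta$. For large $T$, the coefficient of $e^{-\mu t}$ has modulus comparable to $\theta(T)$. This proves (25).

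Now decompose $\psi=h_\tau+f_\tau$ as in Proposition 3, with $\tau=T-M$. By (11) and (13), $E(h_\tau)\le Ce^{-(\kappa-\eta)M}\theta(T)$. For a sufficiently large fixed $M$, therefore,

$$\mathcal E(\psi,f_\tau)\ge E(\psi)^2-E(\psi)E(h_\tau)\ge c\,\theta(T)^2,\qquad\|f_\tau\|_{\mathcal S_p}\le C\theta(T).$$

Applying (17) to $f_\tau$ gives $1+\Lambda_p^0\ge ce^{\eta_pT}\theta(T)$. This completes the proof of (23).

Finally, take $f=\psi$. Then $Y_0=E(\psi)^2\asymp\theta(T)^2$ and $|Y_j|\le C\theta(T)^2$. If $2\eta<\eta_p$, the quantity $e^{\eta_pT}\theta(T)^2$ tends to infinity, so (16) and (17) give (24). ∎

## V. CONSISTENCY FROM SAMPLED DATA

### A. The sampling error

We compare $\hat f_n$ with $A_\varepsilon f$, uniformly over a box of hyperparameters

$$\Omega_n=[\gamma_n^-,\gamma_n^+]\times[\beta_-,\beta_+],\qquad\inf_n\gamma_n^->0,\quad\gamma_n^+=o(n),\quad\beta_->0 .$$

The box may reduce to a point. Put $b=(\gamma_n^-/n)^{1/(2N)}$. Then $b\to0$, $n^{-1/2}\le Cb^N$, and $\ell_0\ge cb$ on $\Omega_n$. Constants may now also depend on $\beta_\pm$ and $\inf_n\gamma_n^-$.

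*Proposition 7:* Assume $m\ge2$ or $p\le2$. Let $f\in L^1$, and let $h$ be a deterministic function belonging to $\mathcal H$ for all $\beta\in[\beta_-,\beta_+]$. Outside an event of probability $O(b^{2N-2})$, for all $(\gamma,\beta)\in\Omega_n$, problem (3) has a unique solution and

$$\|\hat f_n-A_\varepsilon f\|_p\le Z_n\Big(\sigma n^{-1/2}b^{-q-1/2-\pi_p}+\|f-h\|_1+\ell_0^{m-\pi_p}|h|_K\Big), \tag{26}$$

where $\mathbb EZ_n^2\le C$. In particular,

$$\sup_{\Omega_n}\|\hat f_n-A_\varepsilon f\|_p\to0\quad\text{in probability}. \tag{27}$$

*Proof:* We first embed all the hypothesis spaces in one Hilbert space. Let $\kappa_-$ and $\nu_-$ be the values of $\kappa$ and $\nu$ at $\beta_-$. Define

$$T_*=\frac N{\kappa_-}\ln\frac1b,\qquad\ell_*(t)=\min(1,be^{\kappa_-t/N}),\qquad\omega(t)=\max(1,e^{\nu_-(t-T_*)}).$$

Let $\mathcal G\subset L^1$ be the separable Hilbert space with norm

$$\|\varphi\|_*^2=\int_0^\infty\omega^2\big((J\varphi)^2+\ell_*^{2q}\varphi^2\big)\,dt .$$

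On $\Omega_n$ we have $T\le T_*+C$ and $\ell_*\le C\ell$. Hence (8) gives $\|\varphi\|_*\le C\|\varphi\|_\varepsilon$ for $\varphi\in\mathcal H$. Each $L_i$ is almost surely continuous on $\mathcal G$, because $\mathbb E\int\omega^{-2}\ell_*^{-2q}u(i\Delta-t)^2dt<\infty$.

Inequality (7) on $[t,t+\ell_*(t)]$, with $Q(s)=(1+s)^q$, gives

$$|J\varphi(t)|^2\le C\ell_*(t)^{-1}\omega(t)^{-2}\|\varphi\|_*^2 .$$

Thus $\sum_j(J\phi_j)^2\le C\ell_*^{-1}\omega^{-2}$ for an orthonormal basis $\{\phi_j\}$ of $\mathcal G$.

Put $I_r=[r\Delta,(r+1)\Delta]$ and $[\varphi]=\sum_{r\ge0}\|J\varphi\|_{L^2(I_r)}$. Then $[\varphi]\le C\|\varphi\|_1$. Minkowski's inequality and summation of two geometric series give

$$\Big(\sum_j[\phi_j]^2\Big)^{1/2}\le C\sum_{r\ge0}\|\ell_*^{-1/2}\omega^{-1}\|_{L^2(I_r)}\le Cb^{-1/2}. \tag{28}$$

Next define the random forms

$$R_n(\varphi,\varphi')=\frac1n\sum_iL_i[\varphi]L_i[\varphi']-\langle G\varphi,G\varphi'\rangle,\qquad V_n(\varphi)=\frac1n\sum_iv_iL_i[\varphi].$$

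The covariance of $L_i[\varphi]$ and $L_j[\varphi']$ is $\int(G\varphi)(s)(G\varphi')(s+(j-i)\Delta)\,ds$. The filter $G$ is $J$ followed by convolution with a finite measure. Therefore the absolute values of these covariances, summed over $j$, are at most $C[\varphi][\varphi']$. The Gaussian fourth-moment formula gives

$$\mathbb ER_n(\varphi,\varphi')^2\le\frac Cn[\varphi]^2[\varphi']^2,\qquad\mathbb EV_n(\varphi)^2\le\frac{C\sigma^2}n[\varphi]^2 .$$

Sum over the basis and use (28). For the Hilbert–Schmidt and dual norms on $\mathcal G$, we obtain

$$\mathbb E\|R_n\|_{\rm HS}^2\le\frac C{nb^2},\qquad\mathbb E\|R_n(f-h,\cdot)\|^2\le\frac{C\|f-h\|_1^2}{nb},\qquad\mathbb E\|V_n\|^2\le\frac{C\sigma^2}{nb}. \tag{29}$$

After division by $n$, the quadratic part of (3) is $M_n=\langle\cdot,\cdot\rangle_\varepsilon+R_n$. By (29) and Markov's inequality, outside an event of probability at most $C/(nb^2)\le Cb^{2N-2}$,

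$$M_n(\varphi,\varphi)\ge\tfrac12\|\varphi\|_\varepsilon^2\qquad\text{for all }\varphi\in\mathcal H\text{ and all }(\gamma,\beta)\in\Omega_n. \tag{30}$$

The minimizer then exists and is unique. Subtracting (10) from its normal equation gives

$$M_n(\hat f_n-Af,\varphi)=V_n(\varphi)+R_n(f-h,\varphi)+R_n(h-Af,\varphi).$$

Take $\varphi=\hat f_n-Af$. By (11), $\|h-Af\|_\varepsilon\le\ell_0^N|h|_K+C\|f-h\|_1$. Hence

$$\|\hat f_n-Af\|_\varepsilon\le C\Big(\|V_n\|+\|R_n(f-h,\cdot)\|+\|R_n\|_{\rm HS}\big(\ell_0^N|h|_K+\|f-h\|_1\big)\Big).$$

Now apply (9) and (29). The assumption on $(m,p)$ ensures that

$$n^{-1/2}b^{-q-1-\pi_p}\le Cb^{m-1-\pi_p}\le C .$$

Together with $\ell_0^N\le\ell_0^{m-\pi_p}$, this proves (26). It also shows that the first term in the bracket of (26) is $O(b^{1/2})$. Choosing $h\in C_c^\infty(X)$ arbitrarily close to $f$ in $L^1$ gives (27). ∎

### B. The consistency criterion

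We can now state the main result.

*Proposition 8:* Consider the data model of Section II. Fix $\beta>0$, and let $\gamma=\gamma_n$ be deterministic, with $\inf_n\gamma_n>0$ and $\gamma_n=o(n)$. Let $1\le p\le\infty$, with $p\le2$ if $m=1$. The following are equivalent:

1. $\|\hat f_n-f\|_p\to0$ in probability for every $f\in\mathcal S_p$.
2. $\|\hat f_n-f\|_{L^p(0,1)}\to0$ in probability for every $f\in\mathcal S_p$.
3. Condition $(\mathrm C_p)$ holds.

If $(\mathrm C_p)$ fails, then for every $f$ in a dense $G_\delta$ subset of $\mathcal S_p$, the norm $\|\hat f_n\|_{L^p(0,1)}$ tends to infinity in probability along a subsequence.

If $2\eta<\eta_p$ and $f$ is a nonzero multiple of the finite-dimensional response $\psi$, then with probability tending to one

$$\|\hat f_n-f\|_p\asymp T^{2k-2}e^{(\eta_p-2\eta)T}\to\infty, \tag{31}$$

with constants depending also on that multiple.

*Proof:* For $h\in\mathcal H$, (12) gives

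$$\|f-Af\|_p\le(1+\Lambda_p)\|f-h\|_{\mathcal S_p}+C\ell_0^{m-\pi_p}|h|_K. \tag{32}$$

Under $(\mathrm C_p)$, $\Lambda_p$ is bounded by (23). Density of $C_c^\infty(X)$ then gives $Af\to f$ in $L^p$, and (27) proves statement 1. Statement 1 clearly implies statement 2.

If $(\mathrm C_p)$ fails, then $\Lambda_p^0\to\infty$ by (23). By the Banach–Steinhaus theorem, the set of $f$ with $\sup_n\|A_{\varepsilon_n}f\|_{L^p(0,1)}=\infty$ is a dense $G_\delta$. For these $f$, (27) gives the asserted divergence, so statement 2 fails.

Finally, (31) follows from (24) and (27). ∎

### C. Error bounds, posterior and tuned hyperparameters

*Proposition 9:* Let $1\le p\le\infty$, with $p\le2$ if $m=1$.

(a) Under the assumptions of Proposition 8 and $(\mathrm C_p)$, uniformly over $f\in\mathcal S_p$,

$$\|\hat f_n-f\|_p=O_{\mathbb P}\Big(\inf_{h\in\mathcal H}\big\{\|f-h\|_{\mathcal S_p}+\ell_0^{m-\pi_p}|h|_K\big\}+\sigma n^{-1/2}\ell_0^{-q-1/2-\pi_p}\Big).$$

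(b) Under the assumptions of Proposition 8 and $(\mathrm C_1)$, take the Gaussian prior with covariance $(\sigma^2/\gamma_n)K$, and a flat prior on $\mathcal B$ if it is present. For every $f\in L^1$, the posterior probability of each $L^1$ neighborhood of $f$ tends to one in probability.

(c) Suppose that every zero of $G$ has real part less than $-\eta_p$, where $\eta_p$ is evaluated at $\beta_+$. Then $\sup_{\Omega_n}\|\hat f_n-f\|_p\to0$ in probability for every $f\in\mathcal S_p$. Consistency therefore holds for any data-driven choice in $\Omega_n$, including marginal likelihood maximization over that box.

*Proof:* (a) Combine (26) and (32), taking $\Omega_n$ to be a point and $h$ a near-minimizer.

(b) The posterior is Gaussian with mean $\hat f_n$ [17]. Its covariance is the reproducing kernel of $\mathcal H$ under the inner product $(n/\sigma^2)M_n$. Its variance at $t$ is therefore

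$$\frac{\sigma^2}n\sup\{\varphi(t)^2:\varphi\in\mathcal H,\ M_n(\varphi,\varphi)\le1\}.$$

On the event (30), the pointwise bounds (8) show that the posterior expected $L^1$ distance from $\hat f_n$ is at most $C\sigma n^{-1/2}\ell_0^{-q-1/2}$. This tends to zero. Markov's inequality and Proposition 8 complete the argument.

(c) Choose $a>0$ so small that $\eta_p(\beta)+2a<\kappa(\beta)$ on $[\beta_-,\beta_+]$, and that all zeros of $G$ lie in $\operatorname{Re}s<-\eta_p(\beta_+)-a$. Apply (14) to multiples of $\psi^{(j)}$ with $\Theta(t)=e^{-(\eta_p(\beta)+a)t}$. Its constant is uniform in $\beta$, so (16) bounds $\Lambda_p$ uniformly on $\Omega_n$. Now use (32) with $h\in C_c^\infty(X)$, followed by (27). ∎

## VI. EXAMPLES

All examples use the kernel of [1], so $m=2$, with fixed $\beta$ and $\gamma$.

### A. Inputs without zeros

If $G$ has no zeros, as for Ornstein–Uhlenbeck or Butterworth-filtered noise, then $(\mathrm C_p)$ holds for all $p$ and $\beta$. The estimate converges in $L^1$ to every stable impulse response. It converges uniformly on $[0,\infty)$ if the response is also continuous and vanishes at infinity.

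A continuous function on a compact subset of $X$ extends to an element of $\mathcal S_\infty$. Taking $\mathcal H=\mathcal H_K$, we therefore recover [1, Proposition 9] as a corollary.

### B. A first-order system for which the estimate diverges

Let $G(s)=(s+\mu)/(s+1)^3$, with $\mu>0$ and $\mu\ne1$. Then $q=2$, $\eta_1=3\beta/8$ and $\psi(t)=(1-\mu)^3e^{-\mu t}$. The estimator is consistent in the BIBO norm for all stable systems exactly when

$$\mu\ge3\beta/8 .$$

If $\mu<3\beta/16$ and $f(t)=e^{-\mu t}$, then (31) gives, with probability tending to one,

$$\|\hat f_n-f\|_1\asymp n^{1/8-2\mu/(3\beta)}\to\infty .$$

This happens although the input spectrum is positive at every frequency and the hypothesis space is dense.

### C. BIBO convergence without uniform convergence

Let $G(s)=(s+\mu)/(s+1)^2$, with $\mu>0$ and $\mu\ne1$. Then $q=1$, so $\eta_1=0$ and $\eta_\infty=\beta/2$. Convergence in the BIBO norm holds for every stable system and every $\mu$. Uniform convergence for all $f\in\mathcal S_\infty$, even on $[0,1]$ alone, holds exactly when $\mu\ge\beta/2$.

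## VII. CONCLUSIONS

For steady-state data with a positive rational Gaussian input spectrum and a fixed kernel decay parameter, the density of the stable spline space has been replaced by a necessary and sufficient condition for convergence of the estimate. The condition compares the zeros of the input filter with $\beta$, and can be checked before any output is measured. Since $\eta_p<(m-\frac12)\beta$, it holds for every $p$ whenever $(m-\frac12)\beta$ does not exceed the distance of those zeros from the imaginary axis.

The analysis does not cover unconstrained marginal likelihood tuning, nonrational spectra, or spectra that vanish at some frequency. For $m=1$ and $p>2$, only the noiseless result of Proposition 6 is proved.
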